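# Call Admission Control with Time-Varying Capacities Is Hard to Approximate, Even on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network that takes advance reservations must fit each new batch of calls into the capacity left by earlier batches. This capacity depends on both the link and the time. Erlebach proposed the resulting admission control problem in 2002. We show that on a line network with $n$ calls it is NP-hard to approximate within $n^{c/\log\log n}$, for some constant $c>0$. This holds with unit profits, without call alternatives, and when all calls use one common link at one common time. The proof encodes multi-round two-prover games exactly as admission problems, and then constructs such a game for 3SAT that stays sound although each prover hears the other's answers. For trees of rings, ratio $n^{1-\varepsilon}$ is shown to be NP-hard.

Both reductions use bandwidths of exponentially different sizes and calls that fill a link completely. In contrast, a randomized algorithm for lines and trees achieves a polylogarithmic ratio if the bandwidths differ by at most a polynomial factor, or if every call leaves an inverse polynomial fraction of the available capacity free.

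## 1 Introduction

In a network with bandwidth reservation, a call asks for a fixed amount of bandwidth along a path during an interval of time. Call admission control selects a most profitable set of calls that the links can carry. If calls are announced in advance, the provider can gather them into batches and decide on a whole batch at once. Erlebach [Erl02] studied this off-line problem, allowing each call to list several alternatives. He obtained constant or logarithmic approximation ratios for several variants in stars, trees, and trees of rings.

Those algorithms start from an empty network. From the second batch onwards, however, part of the bandwidth has already been promised to other calls. For this reason, [Erl02] ends by proposing the generalization in which edge $e$ has an arbitrary capacity $B(e,t)$ at time $t$.

We show that this generalization is far harder than the original problem. On a line, without alternatives, a logarithmic ratio can be achieved for the first batch. For later batches, even an almost polynomial ratio is impossible unless P = NP.

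### 1.1 Preliminaries and Problem Definitions

The network is a simple undirected graph, and time is divided into finitely many slots. A *cell* is a pair $(e,t)$ of an edge and a slot. The input lists a positive capacity $B(e,t)$ for every cell. Numbers are encoded in binary, and logarithms are to base 2.

A *call* is a set of *call instances*, its alternatives. Call instance $i$ has two end nodes, a non-empty interval of slots, a bandwidth $b_i>0$, and a profit $p_i\ge 0$. Once routed along a path, it *covers* the cells whose edge is on the path and whose slot is in the interval. We write $n$ for the number of call instances and $\Delta$ for the ratio of the largest bandwidth to the smallest.

A feasible solution accepts and routes at most one instance of each call, so that the total bandwidth covering any cell is at most the capacity of that cell. We refer to the problem of maximizing the accepted profit as TGCA (general call admission with time-varying capacities). If $B(e,t)$ does not depend on $t$, this is the problem GCA of [Erl02].

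A $\rho$-approximation algorithm runs in polynomial time and obtains at least $1/\rho$ times the optimal profit. A randomized algorithm must always be feasible and must obtain this profit in expectation. Call instances that are infeasible on their own are discarded.

A *line* is a path graph. A *tree of rings* is a connected graph whose blocks are cycles. In lines and trees, routes are unique. There we say that the input has *slack* $\varepsilon$ if $b_i\le(1-\varepsilon)B(e,t)$ whenever $i$ covers $(e,t)$.

### 1.2 Motivation

Earlier reservations cannot simply be treated as calls of very high profit. Their profit would dominate the objective, and an approximation guarantee would then say nothing about the new batch. TGCA is therefore the problem a provider faces in continuing operation.

TGCA on a line is also the natural two-dimensional version of *unsplittable flow on a path* (UFP). A call is a rectangle in the plane of edges and slots, it has a demand, and every point has a capacity. Without alternatives, removing any one feature makes the problem well approximable:

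- With a single link or a single slot, it is UFP, which has an approximation scheme [GMW22].
- With equal bandwidths, ratio $O(\log n)$ is achievable [EHR17].
- With capacities that are constant in time, ratio $O(\log n)$ is achievable (see Section 1.4).

One might thus expect a polylogarithmic ratio for the full problem. Our main result rules this out unless P = NP.

### 1.3 Summary of Results

Table 1 compares our results with the known ones.

**Table 1:** Approximation ratios without alternatives. New results are in bold. Lower bounds assume P ≠ NP, and "–" marks cases not treated here.

| | capacities constant in time | TGCA, constant slack | TGCA |
|---|---|---|---|
| single link | $1+\varepsilon$ | $1+\varepsilon$ | $1+\varepsilon$ |
| line | $O(\log n)$ | $O(\log n)$ | **not within** $\boldsymbol{n^{c/\log\log n}}$ |
| tree | $O(\log^3 n)$ | $\boldsymbol{O(\log n)}$ | **not within** $\boldsymbol{n^{c/\log\log n}}$ |
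| tree of rings | – | – | **not within** $\boldsymbol{n^{1-\varepsilon}}$ |

The main result is the lower bound for lines (Theorem 1). To our knowledge, a factor of this size is not known to be NP-hard for Label Cover, the usual source of strong inapproximability results. We obtain it because a line can simulate two provers over many rounds. If Label Cover is NP-hard with a polynomial gap, as conjectured in [BGLR93, Mos15], then the bound for lines improves to $n^{\Omega(1)}$ (Theorem 2).

For trees of rings, we show that the trivial ratio $n$ is essentially optimal (Theorem 4).

For trees, we give a randomized algorithm that also handles alternatives (Theorem 3). Its ratio is $O(\log n\log(2\Delta))$ in general, $O(\log n\log(n/\varepsilon))$ with slack $\varepsilon$, and $O(\log n)$ with constant slack. So the hardness on lines and trees is confined to inputs with widely spread bandwidths and nearly saturating calls.

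### 1.4 Related Work

Lewin-Eytan, Naor, and Orda [LENO02] give an $O(\log n)$-approximation for advance reservations in trees with uniform capacities. If capacities are constant in time and there are no alternatives, recursive splitting of the time axis reduces GCA to unsplittable flow at the cost of a factor $O(\log n)$. The line and tree entries in the first column of Table 1 follow in this way from [GMW22] and from the $O(\log^2 n)$-approximation for trees in [CEK09].

TGCA on one link with alternatives is UFP with bag constraints. It has an $O(\log n/\log\log n)$-approximation [GIU15] and is APX-hard (see [AGH+25]). Ene, Har-Peled, and Raichel [EHR17] study the packing of rectangles of unit demand under point capacities. Our algorithm for trees combines their rounding method with the grouping of demands used, for example, in [CMS07]. We know of no published superpolylogarithmic lower bound for TGCA in lines, trees, or trees of rings.

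Our reduction uses several known ideas. Representing accepting transcripts as vertices of a conflict graph is due to Feige et al. [FGL+96]. Exponentially growing demands were used by Azar and Regev [AR01] for unsplittable flow in general directed graphs. Our placement of rectangles uses the fact that series-parallel orders have dimension at most two [VTL82].

Our game follows the recursive low-degree testing of Dinur et al. [DFK+11]. We keep its errors additive by the pointwise decoding idea of Dinur, Harsha, and Kindler [DHK15]. Claimed values are enforced by polynomial division, as in [BGKS20]. Randomizing a proof so that honest answers become uniform appears in [FK98], and provers that leak information are studied in [AHL26].

What we add is the exact encoding of games as admission problems, the observation that two alternating provers can carry the whole recursion, and a proof that masked answers can be made public in every round. The last step is needed because the encoding orders all calls by bandwidth, and this single order is shared by both provers.

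## 2 Call Admission in Line Networks

### 2.1 Games with Public Answers

A *game* consists of a finite set $\Omega$ of *seeds*, a number $R$ of rounds, question functions $Q_1,\dots,Q_R$ on $\Omega$, finite answer sets $\Sigma_1,\dots,\Sigma_R$, and a set of *accepting transcripts* $(\omega,a_1,\dots,a_R)$. We require that

$$Q_{j+2}(\omega)\text{ determines }Q_j(\omega)\qquad(1\le j\le R-2).\tag{1}$$

The *view* in round $j$ is $V_j=(Q_j(\omega),a_1,\dots,a_{j-1})$. A *strategy* is a sequence of functions $S_j$ that give the answers $a_j=S_j(V_j)$. It *wins* on $\omega$ if the resulting transcript is accepting.

One may think of one prover playing the odd rounds and another playing the even rounds. Each remembers its own questions and hears all answers.

Two transcripts *clash in round $j$* if they have the same view but different answers in that round. The transcripts produced by one strategy never clash. Conversely, a clash-free set of transcripts prescribes at most one answer for each view, so it extends to a strategy. Such a set also contains at most one transcript for each seed. Hence the maximum number of seeds won by a strategy equals the maximum size of a clash-free set of accepting transcripts.

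### 2.2 From Games to Calls

**Lemma 1** *Given the $n$ accepting transcripts of a game and their questions, one can construct in polynomial time an input for TGCA on a line with one call for each transcript, such that a set of calls is feasible if and only if its transcripts are clash-free. The calls have unit profit, have no alternatives, and cover a common cell.*

**Proof.** Order each answer set and each set of views arbitrarily. Number the transcripts $1,\dots,n$ so that their answer strings are lexicographically non-decreasing. Set $b_i=2^{n-i}$.

Assign two words to transcript $i$:
$$w_+(i)=(V_1,a_1,V_3,a_3,\dots,i),\qquad w_-(i)=(V_2,a_2,V_4,a_4,\dots,i).$$
By (1), each view determines all letters before it. Thus $w_+(i)$ and $w_+(i')$ first differ at an answer letter if and only if $i$ and $i'$ clash in an odd round. The same holds for $w_-$ and even rounds.

Let $x_+(i)\in\{1,\dots,n\}$ be the lexicographic rank of $w_+(i)$. Let $y_+(i)$ be its lexicographic rank when the order of all letters other than answers is reversed. The two rankings agree on a pair exactly when the first difference is at an answer letter. In that case the answer strings also first differ at this letter, so both rankings agree with the numbering. For $i'\ne i$ we obtain

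$$x_+(i')\ge x_+(i)\text{ and }y_+(i')\ge y_+(i)\iff i'>i\text{ and }i,i'\text{ clash in an odd round.}\tag{2}$$

Define $x_-$ and $y_-$ in the same way from $w_-$. They satisfy (2) for even rounds.

Index both the edges of the line and the slots by $-n,\dots,n$. Call $i$ covers the rectangle
$$[-x_-(i),\,x_+(i)]\times[-y_-(i),\,y_+(i)],$$
which contains $(0,0)$. Give capacity $b_i$ to its two corners $(x_+(i),y_+(i))$ and $(-x_-(i),-y_-(i))$. These $2n$ cells are distinct. All other cells get capacity $2^n$, which exceeds the total bandwidth.

By (2), the other calls covering at least one of the two corners of $i$ are exactly the calls $i'>i$ that clash with $i$. So a clashing pair overloads a corner.

Now take a clash-free set and a corner of $i$. If $i$ is in the set, it is alone in that cell. Otherwise the load is at most $\sum_{i'>i}2^{n-i'}<b_i$. The set is therefore feasible. ∎

These capacities are what remains of a line of uniform capacity after $2n$ earlier reservations, each for one link and one slot. It remains to construct a game of polynomial size with a large gap.

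### 2.3 Decoding a Prover

Let $\mathbb F$ be the field of prime order $q$. Degree means total degree unless stated otherwise. We use the low-degree test of Arora and Sudan in the following form.

**Fact 1** ([AS03]; see also [HKSS24]) *There is a constant $\kappa\ge1$ such that the following holds for $m\ge2$, $d\ge1$, $0<\gamma<1$, $q\ge(2d/\gamma)^\kappa$, and $f:\mathbb F^m\to\mathbb F$. For each affine line, take the largest fraction of its points on which $f$ agrees with a univariate polynomial of degree at most $d$. If the average of these fractions is at least $\gamma$, then $f$ agrees with a polynomial of degree at most $d$ on at least a $(\gamma/2)^\kappa$ fraction of $\mathbb F^m$.*

A *claim* in dimension $m$ is a triple $(\Lambda,C,W)$. Here $\Lambda$ is a non-empty proper subset of $\mathbb F$, and $C:\mathbb F\to\mathbb F^m$ and $W:\mathbb F\to\mathbb F$ are polynomial maps of degree less than $|\Lambda|$. A polynomial $P$ *fits* the claim if
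$$P(C(\alpha))=W(\alpha)\quad\text{for all }\alpha\in\Lambda.$$
Put $Z(\lambda)=\prod_{\alpha\in\Lambda}(\lambda-\alpha)$.

A *probe* is a uniformly random tuple $(u,v,\lambda,\mu,z)$ with $u\in\mathbb F^m$, $v\in\mathbb F^m\setminus\{0\}$, $\lambda\in\mathbb F\setminus\Lambda$, and $\mu,z\in\mathbb F$. Its *point* is $y=\Gamma(\lambda,\mu)$, where
$$\Gamma(\lambda,\mu)=C(\lambda)+Z(\lambda)(u+\mu v).$$
Since $Z(\lambda)\neq0$, **the pair $(y,z)$ is uniform on $\mathbb F^m\times\mathbb F$, whatever the claim is.**

The next lemma assigns a polynomial to each entry of a table. It is essential that this assignment does not depend on the claim.

**Lemma 2** *There is a constant $c_1$ such that the following holds for $m\ge2$, $d,K\ge1$, $0<\gamma<1$, and $q\ge(2Kd/\gamma)^{c_1}$. For every $f:\mathbb F^m\to\mathbb F$ there are polynomials $P_{f,y}$ $(y\in\mathbb F^m)$ of degree at most $d$ with this property. For every claim with $|\Lambda|\le K$ and every family of bivariate polynomials $G_{u,v}$ of degree at most $d$, a probe satisfies*
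$$\Pr\big[f(y)=W(\lambda)+Z(\lambda)G_{u,v}(\lambda,\mu)\text{ and }P_{f,y}\text{ does not fit}\big]\le2\gamma.$$

**Proof.** Put $\eta=(\gamma/2)^\kappa$. Choose $c_1$ so large that Fact 1 applies and
$$\frac{d+1}{q}\le\frac{\eta^2}{20},\qquad\frac4\eta\cdot\frac{(K+1)d}{q-K}\le\gamma.$$

Let $\mathcal L$ be the set of polynomials of degree at most $d$ that agree with $f$ on at least an $\eta/2$ fraction of the points. We have $|\mathcal L|\le4/\eta$. Otherwise, take $\ell=\lceil4/\eta\rceil\le5/\eta$ members. Any two agree on at most a $d/q$ fraction, so their agreement sets with $f$ would cover a fraction of at least $\ell\eta/2-\ell^2d/(2q)\ge2-5/8>1$.

Call $y$ *explained* if $P(y)=f(y)$ for some $P\in\mathcal L$, and let $P_{f,y}$ be one such $P$. For unexplained $y$, put $P_{f,y}=0$. Write $g_{u,v}=W+ZG_{u,v}$.

*Unexplained points.* Obtain $f'$ from $f$ by replacing its value at each explained point by the $(d+1)$-st power of the first coordinate of that point. A polynomial of degree at most $d$ agrees with this power on at most a $(d+1)/q\le\eta/2$ fraction of $\mathbb F^m$. The unexplained points at which it agrees with $f$ form a fraction below $\eta/2$, and there are none if it lies in $\mathcal L$. So its agreement with $f'$ is below $\eta$. By Fact 1, the average agreement of $f'$ on lines is below $\gamma$.

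For fixed $\lambda\notin\Lambda$, the map $\mu\mapsto\Gamma(\lambda,\mu)$ parametrizes a uniformly random line, and $g_{u,v}(\lambda,\cdot)$ has degree at most $d$. Hence the probability that $y$ is unexplained and $f(y)=g_{u,v}(\lambda,\mu)$ is below $\gamma$.

*Explained points.* Fix $u,v$ and a polynomial $P\in\mathcal L$ that does not fit. For some $\alpha\in\Lambda$, substituting $\lambda=\alpha$ in $P\circ\Gamma-g_{u,v}$ gives the non-zero constant $P(C(\alpha))-W(\alpha)$. So this bivariate polynomial is non-zero. Its degree is at most $(K+1)d$, and it therefore vanishes at $(\lambda,\mu)$ with probability at most $(K+1)d/(q-K)$. If the event in the lemma occurs at an explained point, such a vanishing occurs for $P=P_{f,y}$. A union bound over $\mathcal L$ gives probability at most $\gamma$. ∎

In our games, the prover responsible for $G$ hears the previous answer. If that answer were $f(y)$, it could adapt $G$ to it. We therefore use $z$ as a mask and ask for $a=z-f(y)$. A dishonest prover can still use $a$ to send a message, but it then loses control of the unmasked value $z-a$.

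**Lemma 3** *Let $m\ge2$, $d,K\ge1$, $0<\delta<1$, and $q\ge(2Kd/\delta)^{5c_1}$. For every $A:\mathbb F^m\times\mathbb F\to\mathbb F$ there are polynomials $P_{A,y,z}$ of degree at most $d$ with this property. For every claim with $|\Lambda|\le K$ and every family of bivariate polynomials $G_{u,v,a}$ of degree at most $d$, a probe and the answer $a=A(y,z)$ satisfy*
$$\Pr\big[z-a=W(\lambda)+Z(\lambda)G_{u,v,a}(\lambda,\mu)\text{ and }P_{A,y,z}\text{ does not fit}\big]\le\delta.$$

**Proof.** Put $L=\lceil2/\delta\rceil$ and $\gamma=\delta/(4L)\ge\delta^2/12$. Lemma 2 applies with this $\gamma$. Define
$$X_a(y)=\{\sigma\in\mathbb F:A(y,\sigma+a)=a\}.$$
For each $y$, we have $\sum_a|X_a(y)|=q$. For $1\le s\le L$, let $f_{a,s}(y)$ be the $s$-th element of $X_a(y)$ in a fixed order, or $0$ if there is none.

Given $(y,z)$, let $a=A(y,z)$ and let $s$ be the rank of $z-a$ in $X_a(y)$. Set $P_{A,y,z}=P_{f_{a,s},y}$ if $s\le L$, and $P_{A,y,z}=0$ otherwise.

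Fix $u,v,\lambda,\mu$ and put $\sigma_a=W(\lambda)+Z(\lambda)G_{u,v,a}(\lambda,\mu)$. The masks $z$ that satisfy the equation in the lemma correspond bijectively, through $z=\sigma_a+a$, to the elements $a$ with $\sigma_a\in X_a(y)$. The probability in the lemma therefore equals
$$\Pr\big[\sigma_a\in X_a(y)\text{ and }P_{A,y,\sigma_a+a}\text{ does not fit}\big],$$
where now $a$ is *uniform and independent* of $u,v,\lambda,\mu$.

By Markov's inequality, $|X_a(y)|>L$ has probability at most $1/L$. If $|X_a(y)|\le L$, the event implies that for some $s\le L$ we have $\sigma_a=f_{a,s}(y)$ and $P_{f_{a,s},y}$ does not fit. For fixed $a$ and $s$, Lemma 2 bounds the probability of this by $2\gamma$. The total is at most $1/L+2\gamma L\le\delta$. ∎

### 2.4 A Game for 3SAT

We start from the PCP theorem with randomness-efficient repetition.

**Fact 2** ([AS98, ALM+98]; see [DHK15, Theorem 1.2]) *Given a 3SAT formula of size $N$ and an integer $1\le k\le\log N$, one can construct in polynomial time a list of tests on a Boolean string of polynomial length, each reading $K=O(k)$ positions. If the formula is satisfiable, some string passes all tests. Otherwise, every string passes at most a $2^{-k}$ fraction of them.*

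Let $N$ be sufficiently large and put
$$k=\left\lfloor\frac{\log N}{\log\log N}\right\rfloor,\qquad D=\lceil\log k\rceil+1,\qquad h_j=4\cdot2^{2^{D-j}}\quad(1\le j\le D).$$
Then $2k\le2^D<4k$, $h_{j+1}^2=4h_j$, and $h_D=8$.

Identify the positions of the string with distinct points of $\{0,\dots,2^k-1\}^m$, where $2\le m=O((\log N)/k)$. For large $N$ we have $Km\le2^k$, and so
$$Km2^k<h_1^2.\tag{3}$$

The degree bounds used for decoding are $d_{D+1}=28$ and $d_j=h_jd_{j+1}$. Thus $d_1=28\cdot4^D\cdot2^{2^D-1}=2^{O(k)}$. Put $\delta=2^{-k-K}/D$, and let $q$ be the least prime with $q\ge(2Kd_1/\delta)^{5c_1}$. Then $\max\{K,2^k\}<q\le2^{O(k)}$. Finally, define
$$\phi_j(\lambda,\mu)=(\lambda,\lambda^{h_j},\mu,\mu^{h_j}).$$

The game is shown in Figure 1. Each round replaces a claim about one polynomial by a claim about a polynomial of roughly the square root of the degree.

> 1. Choose $\rho_0=(r,\beta)$ uniformly, where $r$ is a test and $\beta\in\{0,1\}^K$. Claim 1 has dimension $m$ and $\Lambda_1=\{0,\dots,K-1\}$. Its curve $C_1$ interpolates the positions read by $r$, and $W_1$ interpolates $\beta$.
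> 2. For $j=1,\dots,D$:
>    - Choose a probe $\rho_j=(u_j,v_j,\lambda_j,\mu_j,z_j)$ of claim $j$, with point $y_j$.
>    - Ask $Q_j=(H_j,y_j,z_j)$, where $H_1$ is empty and $H_j=(\rho_0,\dots,\rho_{j-2},u_{j-1},v_{j-1})$ for $j\ge2$. Receive $a_j\in\mathbb F$.
>    - Form claim $j+1$ in dimension 4, with $\Lambda_{j+1}=\{0\}$ and the constant maps $C_{j+1}=\phi_j(\lambda_j,\mu_j)$ and $W_{j+1}=\big(z_j-a_j-W_j(\lambda_j)\big)/Z_j(\lambda_j)$.
> 3. Ask $Q_{D+1}=H_{D+1}$. Receive a polynomial in four variables, of degree less than 8 in each.
> 4. Accept if $r$ accepts $\beta$ and this polynomial fits claim $D+1$.
>
> **Figure 1:** The game for a 3SAT formula.

The seed is $(\rho_0,\dots,\rho_D)$, and it is uniform on a fixed product set. The curves $C_j$ do not depend on the answers, so the questions are functions of the seed. Condition (1) holds because $Q_{j+2}$ contains $\rho_0,\dots,\rho_j$.

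**Lemma 4** *If the formula is satisfiable, some strategy wins with probability at least $2^{-K}$.*

**Proof.** Extend a string that passes all tests to a polynomial $P_1$ on $\mathbb F^m$ of degree less than $2^k$ in each variable. We define polynomials $P_j$, depending only on $H_j$, such that
$$|\Lambda_j|\deg P_j<h_j^2\qquad(j\le D).\tag{4}$$
For $j=1$, this follows from (3).

The history $H_{j+1}$ determines both $P_j$ and the map $\Gamma_j$. Let $G_j(\lambda,\mu)$ be the quotient of $P_j(\Gamma_j(\lambda,\mu))$ on division by $Z_j(\lambda)$. By (4), its degree in each variable is less than $h_j^2$. Writing exponents in base $h_j$ gives a polynomial $P_{j+1}$ in four variables, of degree less than $h_j$ in each, with $P_{j+1}\circ\phi_j=G_j$. For $j<D$, its degree is less than $4h_j=h_{j+1}^2$, so (4) is maintained. For $j=D$, it is a legal final answer.

The strategy answers $a_j=z_j-P_j(y_j)$ for $j\le D$, and $P_{D+1}$ in the last round.

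Suppose $P_j$ fits claim $j$. The remainder in the division above has degree less than $|\Lambda_j|$ in $\lambda$. At each $\alpha\in\Lambda_j$ it equals the constant $P_j(C_j(\alpha))=W_j(\alpha)$, so it is $W_j$. Hence
$$z_j-a_j=P_j(y_j)=W_j(\lambda_j)+Z_j(\lambda_j)P_{j+1}(C_{j+1}),$$
which says that $P_{j+1}$ fits claim $j+1$.

With probability $2^{-K}$, the string $\beta$ consists of the bits that $r$ reads. Then $r$ accepts $\beta$ and $P_1$ fits claim 1, so the strategy wins. ∎

**Lemma 5** *If the formula is unsatisfiable, every strategy wins with probability at most $2^{1-k-K}$.*

**Proof.** Fix a strategy. For $j\le D$, let $A_j$ be the function
$$(y,z)\mapsto S_j\big((H_j,y,z),a_1,\dots,a_{j-1}\big).$$
Let $P_j=P_{A_j,y_j,z_j}$ be the polynomial given by Lemma 3 with degree bound $d_j$. Let $P_{D+1}$ be the final answer, which has degree at most $d_{D+1}$. Each $P_j$ is a function of the view in round $j$.

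We show that for $1\le j\le D$,
$$\Pr[P_{j+1}\text{ fits claim }j+1\text{ and }P_j\text{ does not fit claim }j]\le\delta.\tag{5}$$

Condition on $\rho_0,\dots,\rho_{j-1}$. This fixes $a_1,\dots,a_{j-1}$, claim $j$, and $A_j$. If $j<D$, also condition on $(y_{j+1},z_{j+1})$. That pair is uniform for every value of $\rho_0,\dots,\rho_j$, so it is independent of them. Thus $\rho_j$ is still a uniform probe.

Under this conditioning, the view in round $j+1$ is a function of $(u_j,v_j,a_j)$, and hence so is $P_{j+1}$. We can therefore write $G_{u_j,v_j,a_j}=P_{j+1}\circ\phi_j$. This defines a family of polynomials of degree at most $h_jd_{j+1}=d_j$. The polynomial $P_{j+1}$ fits claim $j+1$ exactly when
$$z_j-a_j=W_j(\lambda_j)+Z_j(\lambda_j)G_{u_j,v_j,a_j}(\lambda_j,\mu_j).$$
Lemma 3 now gives (5).

If the strategy wins and none of the events in (5) occurs, then $r$ accepts $\beta$ and $P_1$ fits claim 1. The polynomial $P_1$ depends only on $(y_1,z_1)$, which is independent of $(r,\beta)$. Fix $P_1$ and read a Boolean string from its values, replacing values outside $\{0,1\}$ by 0. For each $r$, at most one $\beta$ makes $P_1$ fit. If $r$ accepts that $\beta$, the string passes test $r$. By Fact 2, this case has probability at most $2^{-k}2^{-K}$.

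The winning probability is thus at most $2^{-k-K}+D\delta=2^{1-k-K}$. ∎

### 2.5 The Lower Bounds

The game has at most $N^{O(1)}2^Kq^{2m+3+11(D-1)}$ seeds and $q^{D+4096}$ answer strings. Since $\log q=O(k)$, $mk=O(\log N)$, and $Dk=O(\log N)$, all transcripts can be listed in polynomial time. Lemma 1 turns the game into an input with $n\le N^{c_2}$ calls, for some constant $c_2\ge1$.

By Lemmas 4 and 5, the optimal profit is at least $2^{-K}|\Omega|$ if the formula is satisfiable and at most $2^{1-k-K}|\Omega|$ otherwise. Any ratio below $2^{k-1}$ distinguishes these cases. For $c=1/(2c_2)$, $n\ge16$, and large $N$,
$$n^{c/\log\log n}\le2^{(\log N)/(2\log\log N)}<2^{k-1}.$$
Inputs with fewer than 16 calls can be solved exactly. This proves our main result.

**Theorem 1** *There is a constant $c>0$ such that, unless P = NP, TGCA in line networks has no $n^{c/\log\log n}$-approximation algorithm. This holds even if there are no alternatives, all profits are 1, and all calls cover a common cell.*

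In Lemma 1, the clashes of each parity form a permutation graph. So the same bound holds for maximum independent set in the union of two given permutation graphs on one vertex set.

Two rounds already suffice to simulate Label Cover. A Label Cover instance is a bipartite graph with a left label set $\Sigma$, a right label set $\mathbb Z_p$, and a map $\pi_e:\Sigma\to\mathbb Z_p$ for every edge $e$. Its *value* is the largest fraction of edges whose left label is mapped to their right label by one labeling. Its *size* $N$ counts edges and labels.

Take seeds $(e,z)$ with $e=(u,v)$ and $z\in\mathbb Z_p$. Ask $(v,z)$ and receive $a\in\mathbb Z_p$. Then ask $u$ and receive $\sigma\in\Sigma$. Accept if $\pi_e(\sigma)=z-a$. There are at most $N^4$ transcripts. If the value is 1, the provers always win by masking the right label with $z$.

Suppose the value is at most $s$, where $0<s\le1$. Define $X_a(v)$ from $S_1$ as in Lemma 3. By the same change of variables, the winning probability is
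$$\Pr[\pi_e(S_2(u,a))\in X_a(v)],$$
with $e$ and $a$ independent and uniform. Sets $X_a(v)$ of more than $L$ elements contribute at most $1/L$. For each $a$, the other sets split into $L$ right labelings, which contribute at most $Ls$. Taking $L=\lceil s^{-1/2}\rceil$ bounds the winning probability by $3\sqrt s$. Lemma 1 gives the following.

**Theorem 2** *Suppose that, for some $\alpha>0$, it is NP-hard to distinguish Label Cover instances of value 1 from those of value at most $N^{-\alpha}$. Then, for some $\alpha'>0$, it is NP-hard to approximate TGCA in line networks within $n^{\alpha'}$.*

## 3 Trees and Trees of Rings

We first show that lines and trees admit good approximations once the bandwidths are of comparable size or the calls leave some slack. Alternatives and arbitrary profits are allowed.

As in [Erl02], we solve the linear programming relaxation. It maximizes $\sum_ip_ix_i$ over $x\ge0$, subject to $\sum x_i\le1$ over the instances of each call and $\sum b_ix_i\le B(e,t)$ over the instances covering each cell. Let $x$ be an optimal solution, and write $x(S)=\sum_{i\in S}x_i$.

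Take a median of the starting slots. The instances active in that slot form a *group*, and the slot is its *center*. Recurse on the instances that end before the center and on those that start after it. This gives at most $\lfloor\log n\rfloor+1$ *levels*. Different groups of one level are disjoint in time.

The *class* of instance $i$ is $\lceil\log b_i\rceil$. The algorithm in Figure 2 has two parameters, an integer $M\ge1$ and a number $0<\theta\le1/4$.

> 1. Partition the instances by level and by class modulo $M$. Let $J$ be a part that maximizes $\sum_{i\in J}p_ix_i$.
> 2. For each cell and each class, let $F$ be the set of instances of $J$ in that class that cover the cell. Give $F$ the quota $\max\{1,\lceil\theta x(F)\rceil\}$. For each call, give the set of its instances in $J$ the quota 1.
> 3. Sample each $i\in J$ independently with probability $\theta x_i/200$.
> 4. Scan the sample in order of non-increasing profit. Accept an instance unless this would exceed a quota.
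>
> **Figure 2:** Rounding algorithm for trees.

The analysis follows [EHR17] and uses the sampling argument of Clarkson and Shor [CS89].

**Lemma 6** *The expected accepted profit is at least $\frac{\theta}{400}\sum_{i\in J}p_ix_i$.*

**Proof.** We first show that for every $X\subseteq J$ and $\ell\ge2$, at most $9|X|$ distinct sets of size $\ell$ have the form $X\cap F$ with $F$ a quota set.

Suppose $X$ has $s$ instances in some group and class. Cut the subtree spanned by their end nodes at those nodes and at its branching nodes. This gives at most $4s$ segments, and all edges of one segment are used by the same instances. On a fixed edge, the set of active instances shrinks as time moves away from the center in either direction. So each segment yields at most two sets of size $\ell$. Summing over groups and classes gives $8|X|$ sets, and the calls add at most $|X|$.

Put $x'=\theta x$. For each quota set $F$, the value $x'(F)$ is at most its quota. Let $S$ be a prefix of $J$ in the profit order. A *conflict* of size $\ell$ is an $\ell$-element subset of $S$ contained in a quota set of quota $\ell-1$. Let $\Phi_\ell$ be the sum of $\prod_{i\in Y}x'_i$ over these conflicts $Y$.

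Form an auxiliary sample $X\subseteq S$ with probabilities $x_i'/2$. Since $1-\xi/2\ge2^{-\xi}$ on $[0,1]$, a conflict $Y\subseteq F$, where $F$ has quota $\ell-1$, satisfies
$$\Pr[X\cap F=Y]\ge2^{-\ell}\,2^{-(\ell-1)}\prod_{i\in Y}x'_i.$$
Summing over $Y$ and using the bound $9|X|$ gives $\Phi_\ell\le9\cdot4^{\ell-1}x'(S)$.

Every instance of $S$ rejected in step 4 belongs to a conflict contained in the sample of step 3. The expected number of such instances is at most
$$\sum_{\ell\ge2}\frac{\ell\,\Phi_\ell}{200^\ell}\le\frac{x'(S)}{200}\cdot9\sum_{\ell\ge2}\frac{\ell}{50^{\ell-1}}\le\frac{x'(S)}{400}.$$
So in expectation at least $x'(S)/400$ instances of every prefix $S$ are accepted. The profit vector is a non-negative combination of indicator vectors of prefixes, and the lemma follows. ∎

The ratio is therefore $O(M\theta^{-1}\log n)$, provided that the output is feasible. Consider a cell of capacity $B$. If a class has quota at least 2 there, its quota is at most $2\theta x(F)$. Bandwidths in a class differ by less than a factor of 2, so the load of that class is at most $4\theta\sum_{i\in F}b_ix_i$. All such classes together have load at most $4\theta B$. Every other class contributes at most one instance. We use three choices of parameters.

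*No slack assumed.* Take $\theta=1/4$ and $M=\lceil\log\Delta\rceil+1$. Then $J$ contains a single class, whose load is at most $B$ in either case.

*Slack $\varepsilon\le1/2$, first choice.* Take $\theta=1/8$ and $M=\lceil\log(2n/\varepsilon)\rceil$. The highest class accepted at the cell has load at most $(1-\varepsilon)B$. Each instance of a lower class has bandwidth at most $2^{1-M}B\le\varepsilon B/n$. The total is at most $B$.

*Slack $\varepsilon\le1/2$, second choice.* Take $\theta=\varepsilon/8$ and $M=\lceil\log(8/\varepsilon)\rceil$. The classes of quota at least 2 contribute at most $\varepsilon B/2$. Among the remaining instances, the largest contributes at most $(1-\varepsilon)B$. The others are bounded by a geometric series with sum at most $4\cdot2^{-M}B\le\varepsilon B/2$.

**Theorem 3** *TGCA in trees, with alternatives, has a randomized $O(\log n\log(2\Delta))$-approximation algorithm. For inputs with slack $0<\varepsilon\le1/2$, it has a randomized approximation algorithm with ratio*
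$$O\big(\log n\cdot\min\{\log(n/\varepsilon),\ \varepsilon^{-1}\log(1/\varepsilon)\}\big).$$

In particular, ratio $O(\log n)$ is achievable on every tree input if capacities may be exceeded by any fixed factor greater than 1.

We now turn to trees of rings. A call must keep its route for its whole duration, so a shortage in a single slot can force it onto one side of a ring. This lets one ring encode an arbitrary conflict between two calls.

Let $G$ be a graph with vertices $1,\dots,n$ and edges $g_1,\dots,g_s$. The network is a chain of $s$ triangles. Triangle $\ell$ joins nodes $w_{\ell-1}$ and $w_\ell$ by a *direct edge* and by a two-edge *detour*. Call $i$ connects $w_0$ to $w_s$, has bandwidth $2^i$ and profit 1, and is active in slots $0,\dots,n-i$. Thus the calls active in slot $n-i$ are $1,\dots,i$.

Let $g_\ell=\{i,j\}$ with $i<j$. The direct edge of triangle $\ell$ has capacity $2^j$ at all times. Its detour edges have capacity $2^i-1$ in slot $n-i$, capacity $2^j-1$ in slot $n-j$, and capacity $2^{n+1}$ otherwise.

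Neither $i$ nor $j$ fits on this detour, and they do not fit on the direct edge together. So every feasible set of calls is independent in $G$.

Conversely, take an independent set. In triangle $\ell$, route whichever of $i,j$ is present on the direct edge, and route all other calls on the detour. The detour load is at most $2^i-2$ in slot $n-i$, at most $2^j-2$ in slot $n-j$, and always below $2^{n+1}$. The feasible sets are therefore exactly the independent sets of $G$.

Maximum independent set is NP-hard to approximate within $n^{1-\varepsilon}$ for every $\varepsilon>0$ [Hås99, Zuc07], which gives our last result.

**Theorem 4** *Unless P = NP, TGCA in trees of rings has no $n^{1-\varepsilon}$-approximation algorithm for any $\varepsilon>0$. This holds even if there are no alternatives and all calls have the same end nodes, starting time, and profit.*

Accepting only the most profitable call instance achieves ratio $n$, so the exponent is best possible.

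## 4 Conclusion

Unless P = NP, the approximation guarantees known for advance reservations in an empty line or tree do not carry over to a network that already holds reservations. The problem becomes almost polynomially hard on a line, and as hard as maximum independent set on a tree of rings. On lines and trees, an arbitrarily small constant margin of spare capacity restores a logarithmic ratio.

We have not determined the exact threshold for lines. Our polynomial lower bound depends on a conjecture about Label Cover. The factor $\log\log n$ in Theorem 1 is the number of rounds of our game, each of which uses fresh randomness. By Lemma 1, any polynomial-size game for 3SAT with a polynomial gap would remove this factor, however many rounds it has. Constructing such a game may be easier than proving the conjecture. It is also open whether constant slack permits a polylogarithmic ratio in trees of rings.
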